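# INTRINSIC LOG-LINEAR REGRESSION FOR POSITIVE-DEFINITE MATRICES: HIDDEN PARITIES AND QUASI-POLYNOMIAL QUERY COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard model for covariance-valued responses makes the logarithm of the conditional Fréchet mean linear in a dictionary of $K$ functions. Under the affine-invariant metric, fitting this model is a nonconvex problem. We study its computational cost when the model is exactly correct, the dictionary is orthonormal, signal and dictionary are bounded by one, and responses lie within distance $R$ of the identity. Although $O(R^2K)$ observations suffice for constant accuracy, the statistical-query complexity is $K^{\Theta(\log R/\log\log R)}$ for large $R$, $K\ge(\log R)^2$ and unrestricted matrix size. The upper bound comes from an explicit stochastic algorithm that needs neither small nor symmetric noise and reaches squared error of order $R^2K/n$ after a quasi-polynomial burn-in. The lower bound comes from correctly specified models whose response is independent of every small set of covariates, although each covariate has a nonzero coefficient. In these models, no loss that is convex in the tangent field gains anything from the covariates. The construction also gives a nonuniform reduction from learning parity with noise.

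## 1 INTRODUCTION

Diffusion tensors and EEG covariances are positive-definite matrices, and it is natural to model their logarithms linearly (Chiu et al., 1996). It is equally natural to measure errors in the affine-invariant metric, which does not depend on the coordinates of the underlying signals. Intrinsic regression combines these two choices (Zhu et al., 2009; Fletcher, 2013).

Anonymous (2026) proves oracle inequalities for such tangent models on Hadamard manifolds, assuming that the model contains the risk minimizer. Those bounds concern a global minimizer of a nonconvex criterion, and their transfer to computed fits is left open. Geodesic convexity solves the corresponding problem for a single mean (Zhang & Sra, 2016), but it does not give convexity in the regression coefficients. In Euclidean space, a correct conditional mean is all that least squares needs. We ask whether the same holds here: *is a correctly specified tangent model efficiently learnable, and if not, what does it cost?*

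We answer this question for symmetric positive-definite (SPD) matrices. For each fixed bound on the signal and the responses, there is a polynomial-time algorithm. The degree of the polynomial grows with the response radius, and for statistical-query algorithms we determine the necessary growth up to a constant factor. Distortion by the exponential map does not account for the difficulty, since its factor is below $1.09$ in our hard instances. The difficulty comes from distant responses, whose pull on the mean is strongly anisotropic. Appendix A compares our results with earlier work.

**Contributions.** The results have three parts.

(i) **A computable estimator for arbitrary bounded noise.** The Fréchet objective always decreases along the straight segment toward its minimizer (Proposition 1). We use this to estimate a correctly specified model with a bounded orthonormal dictionary. For fixed signal and dictionary bounds and large $K$, the burn-in and the cost per observation are $K^{O(\log R/\log\log R)}$ (Theorem 2).

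(ii) **Main effects hidden from the response.** For each $k\ge2$ there is an exactly log-linear model with $8k$ independent sign covariates whose response is independent of any $k-1$ of them. It uses matrices of size $O(k)$ and response radius $k^{O(k)}$ (Theorem 3).

(iii) **Matching lower bounds.** The exponent in (i) has the optimal order among statistical-query algorithms when the matrix size is unrestricted (Theorem 4). For general algorithms, an exponent of smaller order would improve the known algorithms for noisy sparse parities (Theorem 5 and Corollary 6).

We first define the model and then state the results. All proofs are in the appendices.

## 2 TANGENT-SPACE REGRESSION ON SPD MATRICES

On the space $\mathrm{Sym}(m)$ of symmetric matrices, write $\langle U,V\rangle=\operatorname{tr}(UV)$. We use $|\cdot|$ for Frobenius and Euclidean norms and $\|\cdot\|$ for operator norms. For $q,y\in\mathrm{SPD}(m)$, the residual and the affine-invariant distance are

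$$\omega(q,y)=\log(q^{-1/2}yq^{-1/2}),\qquad \mathsf d(q,y)=|\omega(q,y)|.$$

The Fréchet mean of a law with bounded support minimizes $\frac12\mathbb E\,\mathsf d^2(q,Y)$. It is the unique solution of $\mathbb E\,\omega(q,Y)=0$ (Karcher, 1977).

We observe independent copies of $(T,Y)\in[0,1]\times\mathrm{SPD}(m)$. A congruence moves any fixed reference point to the identity $I$, where the Riemannian exponential is the matrix exponential. A known dictionary $\phi_1,\dots,\phi_K:[0,1]\to\mathrm{Sym}(m)$ defines

$$\Phi_t\beta=\sum_{j=1}^K\beta_j\phi_j(t),\qquad \gamma_\beta(t)=\exp(\Phi_t\beta),\qquad \mathsf D^2(\beta,\beta')=\mathbb E\,\mathsf d^2\big(\gamma_\beta(T),\gamma_{\beta'}(T)\big).$$

We use the standard comparison (Anonymous, 2026, Propositions G.3 and G.4)

$$|U-V|\le \mathsf d(e^U,e^V)\le\kappa_b|U-V|\quad\text{for }|U|,|V|\le b,\qquad \kappa_b=\frac{\sinh(b/\sqrt2)}{b/\sqrt2}.\tag{1}$$

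Running times count operations in exact real arithmetic, with access to the values of the dictionary. A *statistical query* of tolerance $\tau$ specifies a function $f(t,y)\in[-1,1]$ and receives any number within $\tau$ of $\mathbb Ef(T,Y)$ (Kearns, 1998). This model covers methods that use the data through averages, such as gradient and moment methods.

## 3 ASSUMPTIONS AND MAIN RESULTS

### 3.1 ASSUMPTIONS

**Assumption 1 (Orthonormal bounded dictionary).** $\mathbb E\langle\phi_i(T),\phi_j(T)\rangle=\delta_{ij}$, and $|\phi_j(t)|\le M$ for all $j$ and $t$.

**Assumption 2 (Bounded responses).** $\mathsf d(I,Y)\le R$ almost surely, where $R\ge1$.

**Assumption 3 (Correct specification).** There is $\beta^\star$ such that, almost surely, $|\Phi_T\beta^\star|\le B$ and $\gamma_{\beta^\star}(T)$ is the Fréchet mean of $Y$ given $T$.

The bounds $M,R,B$ are known. Assumption 3 is the realizability condition of Anonymous (2026) for squared distance, in the case where the constraint on the target is inactive. The noise may be asymmetric and may depend on $T$. Constants written $C_B$ depend only on $B$.

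**Remark 1 (Few observations suffice).** Let $\check\beta$ be a global minimizer of the empirical squared distance over $\{\beta:|\Phi_T\beta|\le B\text{ a.s.}\}$. A standard argument, recorded in Appendix C.3, gives

$$\mathbb E\,\mathsf D^2(\check\beta,\beta^\star)\le4\sqrt2\,\kappa_BB(R+B)\sqrt{K/n}.\tag{2}$$

For $B=1$, constant accuracy therefore needs only $O(R^2K)$ observations.

### 3.2 A DESCENT INEQUALITY AND A COMPUTABLE ESTIMATOR

**Proposition 1 (Descent along straight segments).** *Let $Y$ have bounded support in $\mathrm{SPD}(m)$ and Fréchet mean $Q$. For every $q\in\mathrm{SPD}(m)$, with $W=q^{-1/2}Qq^{-1/2}$,*

$$\langle\mathbb E\,\omega(q,Y),\,W-I\rangle\ \ge\ \langle\log W,\,W-I\rangle.\tag{3}$$

The left side is minus the derivative of the Fréchet objective at $q$ in the direction $Q-q$. Geodesic convexity gives a similar inequality with $\log W$ in place of $W-I$. The advantage of (3) is that its direction is affine in the unknown $Q$. A Taylor expansion of the exponential then makes it almost affine in the tensor powers of $\beta^\star$.

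Put $b=B+1$ and $L=e^{8b}(1+R+3b)$. Let $p$ be the least positive integer with

$$p!\ \ge\ 16e^{2b}L\,b^p.\tag{4}$$

For fixed $B$, Stirling's formula gives $p=(1+o(1))\log R/\log\log R$ as $R\to\infty$. The degree $p$ does not depend on $K$, $m$ or the target accuracy.

**Theorem 2 (Computable estimator).** *Grant Assumptions 1–3. Let $\delta\in(0,1)$ and*

$$n\ge C_B\,\delta^{-2}R^8p^2\,(b^2M^2K)^{2p+2}.$$

*The estimator $\hat\beta$ of Appendix C uses $2n$ observations and $O(npK^p)$ sums, products and spectral decompositions of $m\times m$ matrices. With probability at least $1-\delta$,*

$$|\hat\beta-\beta^\star|^2\le\mathsf D^2(\hat\beta,\beta^\star)\le C_B\frac{R^2K}{\delta n}.$$

The $K/n$ bound of Anonymous (2026, Corollary F.9) requires both a global minimizer and a model closed under geodesic interpolation. Theorem 2 requires neither, at the price of its burn-in.

### 3.3 HIDDEN MAIN EFFECTS

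Fix $k\ge2$ and set

$$m=26k-1,\qquad \varepsilon=m^{-80},\qquad R_k=\varepsilon^{-37k}.\tag{5}$$

Index the coordinates of $\mathbb R^m$ by the vertices $1-9k,\dots,17k-1$ of a path, and let $A$ be its adjacency matrix. Let $E_j=e_{j-1}e_j^\top+e_je_{j-1}^\top$ and $A_0=A-\sum_{j=1}^{8k}E_j$. The covariates are the signs of the $8k$ middle edges:

$$V(u)=\varepsilon\Big(A_0+\sum_{j=1}^{8k}u_jE_j\Big),\qquad u\in\{-1,1\}^{8k}.$$

**Theorem 3 (Hidden main effects).** *Let $u$ be uniform. There is a response $Y\in\mathrm{SPD}(m)$, taking finitely many values and satisfying $\mathsf d(I,Y)=R_k$, such that:*

*(a) the Fréchet mean of $Y$ given $u$ is exactly $\exp V(u)$;*

*(b) $Y$ is independent of $(u_j)_{j\in J}$ whenever $|J|<k$.*

*Consequently, for every real-valued loss $f(V,y)$ convex in $V$ and all $C_0,\dots,C_{8k}\in\mathrm{Sym}(m)$,*

$$\mathbb Ef\Big(C_0+\sum_ju_jC_j,\,Y\Big)\ge\mathbb Ef(C_0,Y).\tag{6}$$

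Nothing similar can happen in Euclidean space, where the coefficient of $u_j$ equals $\mathbb E[u_jY]$. By (6), tangent least squares and the tangent LASSO set every slope to zero in the population. No other convex loss in the tangent field repairs this.

### 3.4 STATISTICAL-QUERY COMPLEXITY

Take $B=M=1$. Let $N(K,R)$ be the least integer $N$ with the following property. For every matrix size, design law and dictionary of at most $K$ elements satisfying Assumption 1, some algorithm makes at most $N$ adaptive queries of tolerance $1/N$ and achieves $|\hat\beta-\beta^\star|^2\le1/100$ with probability at least $2/3$. It must do so for every law satisfying Assumptions 2–3 and for all valid answers.

**Theorem 4 (Query complexity).** *There are absolute constants $c,C,R_0>0$ such that, for $R\ge R_0$ and $K\ge(\log R)^2$,*

$$K^{\,c\log R/\log\log R}\ \le\ N(K,R)\ \le\ K^{\,C\log R/\log\log R}.$$

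The lower bound is unconditional. Its instances use uniform $T$, Rademacher functions times fixed matrices, $O(\log R)$ nonzero coefficients and matrix size polylogarithmic in $R$.

## 4 A REDUCTION FROM NOISY PARITIES

Fix a nonempty set $\mathcal S\subseteq\mathbb F_2^\ell$. A *noisy parity example* with secret $s\in\mathcal S^k$ and bias $\rho$ is a pair $(x,\lambda)$, where $x$ is uniform on $(\mathbb F_2^\ell)^k$ and

$$\lambda=\xi\,(-1)^{\sum_{i=1}^k s_i\cdot x_i}$$

for an independent sign $\xi$ of mean $\rho$. The choice $\mathcal S=\mathbb F_2^\ell$ is learning parity with noise (LPN) in dimension $k\ell$. Taking $\mathcal S$ to be the unit vectors gives $k$-sparse parities.

**Theorem 5 (Reduction).** *Let $k\ge2$ and $1/(26k-1)\le\rho\le1$. There are a dictionary of size $K=8k|\mathcal S|+1$ and a randomized map, both independent of $s$, with the following properties.*

*(a) The map turns one example into one observation $(T,Y)$ satisfying Assumptions 1–3 with $B=M=1$ and $R=(26k)^{3040k}$. The matrix size is at most $(26k)^{160}$.*

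*(b) The coefficient vector $\beta^s$ has $8k+1$ nonzero entries, and $|\beta^s-\beta^{s'}|^2\ge\#\{i:s_i\ne s_i'\}/(4k)$.*

*(c) Rounding any estimate with squared error at most $1/(200k)$ recovers $s$.*

*The map takes $\mathrm{poly}(k,\ell)$ operations, given a table of $O(k^3)$ real numbers depending only on $k$ and $\rho$.*

The stored table makes the reduction nonuniform, and the next statement is understood in that sense.

**Corollary 6 (General algorithms).** *Fix $\rho\in(0,1)$. Suppose an algorithm achieves $|\hat\beta-\beta^\star|^2\le\zeta$ with probability at least $2/3$ under Assumptions 1–3 with $B=M=1$.*

*(a) If its time is polynomial in $K,m,R,1/\zeta$, then LPN with bias $\rho$ in dimension $d$ is solvable in time $2^{O(\sqrt{d\log d})}$.*

*(b) If its time is $f(m,R,\zeta)K^{g(R)}$ with $g(R)=o(\log R/\log\log R)$, then $k$-sparse parities on $\ell$ variables with bias $\rho$ are learnable in time $O_k(\ell^{o(k)})$.*

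The best bounds known to us at constant noise are $2^{O(d/\log d)}$ for LPN (Blum et al., 2003) and $\ell^{\Theta(k)}$ for sparse parities (Valiant, 2015).

## 5 CONCLUSION

For log-linear SPD regression, correct specification and a bounded orthonormal dictionary give a small sample complexity. They also give polynomial running time when the signal and response bounds are fixed. They do not give statistical-query algorithms a fixed polynomial exponent. Unless sparse noisy parities are easier than currently known, they do not give one to general algorithms either.

The lower bounds are worst-case and asymptotic. Their constants are very large and have not been optimized, their noise is highly anisotropic, and their matrix size grows slowly with $R$. They do not apply to a fixed matrix size or to isotropic noise. The best exponent for fixed $m$, and its dependence on a growing $B$, remain open.

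## REFERENCES

Anonymous. Regularized regression for Hadamard manifold-valued data: finite-sample bounds and tangent-space sparsity. Submission to ICLR 2027, 2026.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50, 2003.

T. Y. M. Chiu, T. Leonard, and K.-W. Tsui. The matrix-logarithmic covariance model. *JASA*, 91, 1996.

A. Chouaf and H. Liu. Local Fréchet regression for manifold-valued random fields under spatial dependence. arXiv:2612.01607, 2026.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

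I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689, 2021.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 47, 2018.

P. T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. *IJCV*, 105, 2013.

S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.

A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. *Autom. Remote Control*, 80, 2019.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30, 1977.

S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9, 1959.

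M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 1998.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.*, 47, 2019.

C. Schötz. Nonparametric regression in nonstandard spaces. *Electron. J. Stat.*, 16, 2022.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62, 2015.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

Y. Zhou and C. A. Uribe. Proximal DCA for Fréchet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097, 2026.

H. Zhu, Y. Chen, J. G. Ibrahim, Y. Li, C. Hall, and W. Lin. Intrinsic regression models for positive-definite matrices with applications to diffusion tensor imaging. *JASA*, 104, 2009.

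## SUPPLEMENTARY MATERIAL

Appendices B and C prove the positive results. Appendix D constructs the noise law, and Appendix E derives Theorems 3–5 and Corollary 6. We use four standard facts from Bhatia (1997):

- the Daleckii–Krein formula for derivatives of matrix functions;
- operator monotonicity of the logarithm;
- preservation of scalar Lipschitz constants in Frobenius norm;
- the inequality $\operatorname{tr}(GH)\le\sum_i\lambda_i^\downarrow(G)\lambda_i^\downarrow(H)$ for Hermitian $G,H$.

## A RELATED WORK AND SCOPE OF COMPARISON

**Intrinsic regression.** The statistical guarantees of Petersen & Müller (2019), Schötz (2022) and Anonymous (2026) concern exact minimizers. Algorithms for Fréchet means, including those for signed weights (Zhou & Uribe, 2026), compute one point of the manifold at a time. Our problem couples all predictions through $K$ coefficients. A fixed tangent linearization is known to be biased (Chouaf & Liu, 2026). Theorem 3 shows that the bias can remove the whole effect, for all convex losses at once. We know of no earlier computational lower bound for a correctly specified model of this kind.

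**Lower-bound methods.** Hiding a signal through limited independence or moment matching is an established method (Feldman et al., 2018; Diakonikolas et al., 2021; Damian et al., 2024). Those works can choose a predicate, a contamination or a link function. Here the link is the matrix exponential on the unit ball, and the residual must have conditional mean exactly zero. Our contribution is a noise law meeting these constraints. The final Fourier argument is that of Kearns (1998) and Blum et al. (1994). The interpretation of minors through noncolliding walks is due to Karlin & McGregor (1959).

**Algorithmic methods.** Estimation by monotone vector fields appears in Kakade et al. (2011) and Juditsky & Nemirovski (2019). Goel & Klivans (2019) combine it with polynomial features. These methods assume a model for an ordinary conditional expectation, and Proposition 1 replaces that assumption here. We also feed the Taylor remainder back into the iteration, which keeps the degree independent of the accuracy.

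## B THE DESCENT INEQUALITY

**Proof of Proposition 1.** Put $H=\log W$ and

$$\omega_s=\log\big(e^{-sH/2}q^{-1/2}Yq^{-1/2}e^{-sH/2}\big),\qquad0\le s\le1.$$

Since $q^{1/2}e^{H/2}=Q^{1/2}O$ for an orthogonal $O$, we have $\mathbb E\omega_1=O^\top\mathbb E\,\omega(Q,Y)\,O=0$. Also $\frac{d}{ds}e^{\omega_s}=-\frac12(He^{\omega_s}+e^{\omega_s}H)$. In an eigenbasis of $\omega_s$, with eigenvalues $w_i$, the Daleckii–Krein formula gives

$$(-\dot\omega_s)_{ij}=h(w_i-w_j)H_{ij},\qquad h(x)=\tfrac x2\coth\tfrac x2.\tag{7}$$

The partial fraction expansion of $\coth$ gives

$$h(x)-1=\sum_{n\ge1}\frac{2x^2}{x^2+(2\pi n)^2}=\sum_{n\ge1}4\pi n\int_0^\infty(1-\cos\tau x)\,e^{-2\pi n\tau}\,d\tau.$$

Let $G=W-I$. It is an increasing function of $H$, so $\operatorname{tr}(GH)=\sum_i\lambda_i^\downarrow(G)\lambda_i^\downarrow(H)$. The trace inequality therefore yields

$$\sum_{i,j}G_{ij}H_{ij}\big(1-\cos\tau(w_i-w_j)\big)=\operatorname{tr}(GH)-\operatorname{tr}\big(Ge^{\mathrm i\tau\omega_s}He^{-\mathrm i\tau\omega_s}\big)\ge0.$$

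Hence $\langle-\dot\omega_s,G\rangle\ge\langle H,G\rangle$. Integrating over $s$ and taking expectations proves (3). ∎

Let $\mathcal C=\{q:e^{-b}I\preceq q\preceq e^bI\}$, and define the rescaled Euclidean gradient

$$\Gamma(q,y)=-e^{4b}\,q^{-1/2}\omega(q,y)\,q^{-1/2}.$$

**Lemma B.1.** *Suppose $\mathsf d(I,Y)\le R$ and the Fréchet mean $Q$ of $Y$ lies in $\mathcal C$. For $q\in\mathcal C$ and $\bar\Gamma=\mathbb E\,\Gamma(q,Y)$,*

$$\langle\bar\Gamma,q-Q\rangle\ge|q-Q|^2,\qquad|\bar\Gamma|\le L|q-Q|,\qquad|\Gamma(q,Y)|\le e^{5b}(R+|\log q|).$$

**Proof.** The spectrum of $W$ lies in $[e^{-2b},e^{2b}]$. On this interval, $(w-1)\log w\ge e^{-2b}(w-1)^2$ and $|\log w|\le e^{2b}|w-1|$. Moreover, $e^{-b}|q-Q|\le|W-I|\le e^b|q-Q|$. The first claim now follows from (3).

Next, $\|\omega_s\|\le R+3b$ and $0<h(x)\le1+|x|/2$. So (7) gives $|\mathbb E\omega_0|\le(1+R+3b)|H|$, and $|H|\le e^{3b}|q-Q|$ proves the second claim. The third follows from the triangle inequality for $\mathsf d$. ∎

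## C THE ESTIMATOR: PROOF OF THEOREM 2

Put $S=M\sqrt K\ge1$, so that $\|\Phi_t\|\le S$. Orthonormality gives $\mathbb E|\Phi_T\beta|^2=|\beta|^2$, and in particular $|\beta^\star|\le B$. At a given $t$, write

$$V^\star=\Phi_t\beta^\star,\qquad Q=e^{V^\star},\qquad U=\Phi_t(\beta-\beta^\star).$$

A bar denotes expectation given $T=t$.

### C.1 The global stage

Let $\theta$ have one coordinate for each word $(i_1,\dots,i_j)$ over $\{1,\dots,K\}$ with $1\le j\le p$. Define

$$\Psi_t\theta=\sum_{j=1}^p\frac1{j!}\sum_{i_1,\dots,i_j}\theta_{i_1\dots i_j}\operatorname{sym}\big(\phi_{i_1}(t)\cdots\phi_{i_j}(t)\big),\qquad\varrho(V)=I+\sum_{j>p}\frac{(\pi V)^j}{j!}.$$

Here $\operatorname{sym}X=(X+X^\top)/2$, and $\pi$ is the projection onto $\{|V|\le b\}$. For $\theta^\star_{i_1\dots i_j}=\beta^\star_{i_1}\cdots\beta^\star_{i_j}$ we have the exact identity

$$Q=\Psi_t\theta^\star+\varrho(V^\star).$$

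The map $\varrho$ has Lipschitz constant at most $\eta=e^bb^p/p!$, and (4) gives $L\eta\le e^{-b}/16$.

We treat $w=(\theta,\beta)$ as a free parameter. Let $\Pi$ be the Frobenius projection onto $\mathcal C$, which clips eigenvalues. With $c_0=e^{-2b}/16$, set

$$z=\Psi_t\theta+\varrho(\Phi_t\beta),\qquad q=\Pi z,\qquad G=\Gamma(q,y)+L^2(z-q),$$

$$F(w;t,y)=\big(\Psi_t^*G,\ \ c_0\,\Phi_t^*(\Phi_t\beta-\log q)\big).$$

**Lemma C.1.** *With $w^\star=(\theta^\star,\beta^\star)$, every $w$ satisfies*

$$\langle\mathbb EF(w;T,Y),\,w-w^\star\rangle\ge\tfrac{c_0}2|\beta-\beta^\star|^2.$$

**Proof.** Condition on $T=t$. Put $d_1=|q-Q|$, $d_2=L|z-q|$ and $\Delta=d_1+d_2$. Since $Q\in\mathcal C$, projection gives $\langle z-q,z-Q\rangle\ge|z-q|^2$. Lemma B.1 then yields

$$\langle\bar G,z-Q\rangle\ge d_1^2-d_1d_2+d_2^2\ge\Delta^2/4,\qquad|\bar G|\le L\Delta.$$

The matrix $\Psi_t(\theta-\theta^\star)$ differs from $z-Q$ by at most $\eta|U|$. Also $|\log q-V^\star|\le e^b\Delta$. Therefore

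$$\langle\bar F,w-w^\star\rangle\ge\frac{\Delta^2}4-L\eta\Delta|U|+c_0|U|^2-c_0e^b\Delta|U|\ge\frac{\Delta^2}4-\frac{e^{-b}}8\Delta|U|+c_0|U|^2\ge\frac{c_0}2|U|^2.$$

Averaging over $T$ completes the proof. ∎

The point $w^\star$ lies in the centered ball of radius $r_1=\sqrt{p+1}\,b^p$. We have $\|\Psi_t\|^2\le\sum_{j\le p}S^{2j}/(j!)^2\le4S^{2p}$. Thus $|z-I|\le3S^pr_1$ for $w$ in this ball. Since $I\in\mathcal C$, we also have $|z-q|\le|z-I|$ and $|\log q|\le e^b|z-I|$. Lemma B.1 gives $|G|\le7L^2S^pr_1$, and hence

$$|F|\le F_0:=15L^2S^{2p}r_1.$$

Start at $w_1=0$. Obtain $w_{i+1}$ by projecting $w_i-\tau F(w_i;T_i,Y_i)$ onto this ball, with $\tau=r_1/(F_0\sqrt n)$. By Lemma C.1,

$$\mathbb E|w_{i+1}-w^\star|^2\le\mathbb E|w_i-w^\star|^2-\tau c_0\,\mathbb E|\beta_i-\beta^\star|^2+\tau^2F_0^2.\tag{8}$$

Sum over $i\le n$ and put $\tilde\beta=n^{-1}\sum_{i\le n}\beta_i$. Convexity gives

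$$\mathbb E|\tilde\beta-\beta^\star|^2\le\frac{2r_1F_0}{c_0\sqrt n}\le\frac{C_BR^2p\,(bS)^{2p}}{\sqrt n}.\tag{9}$$

### C.2 The local stage

Let $\mathcal B$ be the ball with center $\tilde\beta$ and radius $r_2=e^{-2b}/(2SL)$. By (9), Markov's inequality and the condition on $n$, it contains $\beta^\star$ with probability at least $1-\delta/2$. Condition on a first-stage sample for which this holds.

For $\beta\in\mathcal B$ we have $|U|\le e^{-2b}/L\le1$. Thus $V=\Phi_t\beta$ satisfies $|V|\le b$. Let $J_V$ be the derivative of $\exp$ at $V$. The power series gives

$$\|J_V\|\le e^b,\qquad|J_VU-(e^V-Q)|\le e^b|U|^2/2.$$

With $d_1=|e^V-Q|\ge e^{-b}|U|$, Lemma B.1 at $q=e^V$ gives

$$\langle\bar\Gamma,J_VU\rangle\ge d_1\big(d_1-Le^b|U|^2/2\big)\ge\mu|U|^2,\qquad\mu=e^{-2b}/2.$$

So the field $F'(\beta;t,y)=\Phi_t^*J_V^*\,\Gamma(e^V,y)$ satisfies

$$\langle\mathbb EF',\beta-\beta^\star\rangle\ge\mu|\beta-\beta^\star|^2,\qquad\mathbb E|F'|^2\le F_1^2:=e^{12b}(R+b)^2K.$$

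The second bound uses $\mathbb E\sum_j|\phi_j(T)|^2=K$.

Starting from $\tilde\beta$, take $n$ steps along $-F'$ with fresh observations. Use step sizes $1/(\mu(i+1))$ and project onto $\mathcal B$ after each step. The mean squared errors $a_i$ satisfy

$$a_{i+1}\le\frac{i-1}{i+1}a_i+\frac{F_1^2}{\mu^2(i+1)^2}.$$

Multiplying by $i(i+1)$ and summing gives $a_{n+1}\le F_1^2/(\mu^2n)$. Let $\hat\beta$ be the last iterate. Markov's inequality at level $\delta/2$ and (1) give the error bounds. Each step of either stage forms at most $pK^p$ matrix products of dictionary elements, which gives the operation count. ∎

### C.3 Proof of (2)

The loss $\frac12\mathsf d^2(e^V,y)$ is $\kappa_B(R+B)$-Lipschitz on $\{|V|\le B\}$, and every feasible $\beta$ has $|\beta|\le B$. By symmetrization and vector contraction (Maurer, 2016, Corollary 4), the expected excess risk is at most

$$\frac{2\sqrt2\,\kappa_B(R+B)B}n\,\mathbb E\Big|\sum_i\Phi_{T_i}^*\xi_i\Big|\le2\sqrt2\,\kappa_B(R+B)B\sqrt{K/n},$$

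where the $\xi_i$ have independent sign coordinates in an orthonormal basis of $\mathrm{Sym}(m)$. By the variance inequality in nonpositive curvature, the excess risk is at least $\frac12\mathsf D^2(\check\beta,\beta^\star)$ (Sturm, 2003). ∎

## D CONSTRUCTION OF THE NOISE LAW

Use the parameters (5) and put $q=e^{\varepsilon A}$. Since $\|A\|\le2$ and $A$ is tridiagonal,

$$e^{-2\varepsilon}I\preceq q\preceq e^{2\varepsilon}I,\qquad|(q^{\pm1})_{ij}|\le3\varepsilon^{|i-j|}.\tag{10}$$

Split $\mathbb R^m$ into *layers*

$$H_0=\operatorname{span}\{e_i:i\le0\},\qquad H_l=\mathbb Re_l\quad(0<l<8k),\qquad H_{8k}=\operatorname{span}\{e_i:i\ge8k\}.$$

Two layers are *far* if their indices differ by at least $k$. An *atom* consists of a sign $\sigma$, indices $l,l'$ with $l'\ge l+k$, and vectors $a\in H_l$, $a'\in H_{l'}$ with $|a|^2+|a'|^2=1$. Either vector may vanish. For a sign $\xi$, the atom determines the response

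$$y_\xi=\exp\big(\sigma R_k\,(a+\xi a')(a+\xi a')^\top\big),\qquad\mathsf d(I,y_\xi)=R_k.$$

**Proposition D.1.** *Let $1/m\le\rho\le1$. There is a law on at most $m^2$ atoms such that, for an independent sign $\xi$ of mean $\rho$, the response $y_\xi$ has Fréchet mean $q$.*

These responses couple only far layers, while $\log q$ couples only neighboring ones. The proof uses the two large end layers to produce prescribed vectors in the middle of the path.

### D.1 Control from an end layer

Put $\Theta=m^{3m}$. Since $m=26k-1$,

$$3m^2\Theta\le m^{78k}\le\varepsilon^{-k}.\tag{11}$$

**Lemma D.2 (Ratios of minors).** *Let $\mathcal I,\mathcal J$ be vertex sets of equal size. Then $\det q_{\mathcal I,\mathcal J}>0$. If $\mathcal J'$ arises by replacing $j\in\mathcal J$ with $i\notin\mathcal J$, then*

$$\det q_{\mathcal I,\mathcal J'}\le(m^3/\varepsilon)^{|i-j|}\det q_{\mathcal I,\mathcal J}.$$

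**Proof.** Call two sets adjacent if one arises from the other by moving an element to a vacant neighboring vertex. This graph has degree at most $m$. Replacing $j$ by $i$ takes $|i-j|$ moves, by shifting the intervening elements in turn. In particular, the graph has diameter at most $m^2$.

A move preserves the order of the elements. So the derivation induced by $A$ on the exterior power is the adjacency matrix of this graph, and

$$g(t):=\det(e^{tA})_{\mathcal I,\mathcal J}=\sum_{n\ge n_0}N_n\frac{t^n}{n!}.$$

Here $N_n\le m^n$ counts walks from $\mathcal I$ to $\mathcal J$, the integer $n_0\le m^2$ is their distance, and $N_{n_0}\ge1$. Thus

$$g(\varepsilon)\ge\varepsilon^{n_0}/n_0!>0,\qquad g(e\varepsilon)\le(em\varepsilon)^{n_0}e^{em\varepsilon}/n_0!.$$

The function $s\mapsto\log g(e^s)$ is convex, because the coefficients are nonnegative. Hence

$$\frac{\varepsilon g'(\varepsilon)}{g(\varepsilon)}\le\log\frac{g(e\varepsilon)}{g(\varepsilon)}\le m^2\log(em)+1\le m^3.$$

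Finally, $g'(\varepsilon)$ is the sum of the positive numbers $\det q_{\mathcal I,\mathcal J''}$ over the sets $\mathcal J''$ adjacent to $\mathcal J$. Each move therefore increases the minor by a factor of at most $m^3/\varepsilon$. ∎

**Lemma D.3 (Control).** *For $1\le j\le\nu\le9k$ there is a vector $\alpha^{\nu,j}$ supported on $\{1-\nu,\dots,0\}$ such that*

$$(q\alpha^{\nu,j})_i=\delta_{ij}\quad(1\le i\le\nu),\qquad|\alpha^{\nu,j}_{-d}|\le\Theta\,\varepsilon^{-j-d}\quad(0\le d<\nu).$$

**Proof.** Take $\mathcal I=\{1,\dots,\nu\}$ and $\mathcal J=\{1-\nu,\dots,0\}$. By Cramer's rule and Lemma D.2, for each vertex $i$,

$$q_{\mathcal I,i}=\sum_dc_{d,i}\,q_{\mathcal I,-d},\qquad|c_{d,i}|\le(m^3/\varepsilon)^{|i+d|}.$$

Set $\alpha_{-d}=\sum_ic_{d,i}(q^{-1})_{ij}$. Then $q\alpha$ agrees with $qq^{-1}e_j=e_j$ on $\mathcal I$. We have $|i+d|\le|i-j|+j+d$ and $|i+d|\le m-1$. So (10) gives $|\alpha_{-d}|\le3m\cdot m^{3(m-1)}\varepsilon^{-j-d}\le\Theta\varepsilon^{-j-d}$. ∎

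Let $\mathcal F=\{x:x_1=\dots=x_{k-1}=0\}$. This is the sum of $H_0$ and all layers far from it.

**Lemma D.4 (Test vectors).**

*(a) For $k\le j\le8k$ there are $\alpha,\alpha'\in H_0$ and $z\in\mathcal F$ with $q\alpha=\alpha'+z$, $|z-e_j|\le\varepsilon$ and $|\alpha|\le\varepsilon^{-18k}$.*

*(b) For each vertex $i\ge4k$ there is $x\in\mathcal F$ with $qx\in\mathcal F$ and $|x-e_i|\le\varepsilon$.*

**Proof.** (a) Take $\alpha=\alpha^{9k,j}$, and let $z$ be the part of $q\alpha$ on the positive vertices. It agrees with $e_j$ on $\{1,\dots,9k\}$. For $i>9k$, (10) gives $|z_i|\le3m\Theta\varepsilon^{i-j}\le3m\Theta\varepsilon^{k+1}$. Also $|\alpha|\le m\Theta\varepsilon^{-17k}$. Both claims follow from (11).

(b) Take $x=e_i-\sum_{j=1}^kq_{ji}\alpha^{k,j}$. Then $x$ and $qx$ vanish on $\{1,\dots,k\}$, and

$$|x-e_i|\le\sum_{j=1}^k3\varepsilon^{i-j}\,m\Theta\,\varepsilon^{1-j-k}\le3m^2\Theta\varepsilon^{k+1}\le\varepsilon.\qquad∎$$

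### D.2 Proof of Proposition D.1

The matrices $\mathbb E_\xi\,\omega(q,y_\xi)$, as the atom varies, form a compact subset of $\mathrm{Sym}(m)$. By Carathéodory's theorem, it suffices to show that their convex hull contains zero. Suppose it does not. Then some symmetric $Z$ with $\|Z\|=1$ satisfies

$$\langle Z,\mathbb E_\xi\,\omega(q,y_\xi)\rangle\ge0\quad\text{for every atom}.\tag{12}$$

We show that all entries of $Z$ must be tiny, which is a contradiction.

**Step 1: residuals are almost of rank one.** For a unit vector $v$, put $w=q^{-\sigma/2}v/|q^{-\sigma/2}v|$. We claim that

$$\big\|\omega\big(q,e^{\sigma R_kvv^\top}\big)-\sigma R_kww^\top\big\|\le2\varepsilon.\tag{13}$$

For $\sigma=1$, the matrix inside the logarithm is $q^{-1}+(e^{R_k}-1)(v^\top q^{-1}v)ww^\top$. It lies between $e^{-2\varepsilon}e^{R_kww^\top}$ and $e^{2\varepsilon}e^{R_kww^\top}$, so operator monotonicity gives (13). For $\sigma=-1$, apply the same argument to the inverse matrix.

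Define $X_\sigma=q^{-\sigma/2}(\sigma Z+R_k^{-1}I)q^{-\sigma/2}$. Then

$$qX_+q+X_-=2q/R_k,\qquad\|X_\sigma-\sigma Z\|\le3\varepsilon.\tag{14}$$

Since $2m\varepsilon\le1$, (12) and (13) imply that every atom satisfies

$$\mathbb E_\xi\,\frac{(a+\xi a')^\top X_\sigma(a+\xi a')}{(a+\xi a')^\top q^{-\sigma}(a+\xi a')}\ge0.\tag{15}$$

**Step 2: entries within a layer or between far layers.** Taking one of the two vectors to be zero shows that $X_\sigma$ is positive semidefinite on each layer. For $a$ in a layer, write $[a]_\sigma=(a^\top X_\sigma a)^{1/2}$. Both traces $\operatorname{tr}X_\pm$ are nonnegative, and by (14) their sum is at most $6m\varepsilon$.

The denominators in (15) lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Absorb them into the probabilities of $\xi=\pm1$. The resulting weights have sum at most $1+3\varepsilon$ and difference at least $\rho-3\varepsilon$. Hence

$$[a]_\sigma^2+[a']_\sigma^2+2\rho'\,a^\top X_\sigma a'\ge0$$

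for some $\rho'\ge1/(2m)$ depending on the atom. Choosing the sign of $a'$ gives $|a^\top X_\sigma a'|\le m([a]_\sigma^2+[a']_\sigma^2)$. This inequality is homogeneous, so the normalization can be dropped. Replacing $(a,a')$ by $(ta,a'/t)$ and optimizing over $t$ yields

$$|a^\top X_\sigma a'|\le2m\,[a]_\sigma[a']_\sigma\tag{16}$$

for vectors in far layers. By Cauchy–Schwarz, (16) also holds within a layer.

Put $\vartheta=m^{-38}$, so that $2m\sqrt{6m\varepsilon}\le\vartheta$. By (16), entries within a layer or between far layers have size at most $12m^2\varepsilon\le\vartheta$. If $x$ has layer components $x^{(l)}$, then $\sum_l[x^{(l)}]_\sigma\le(\operatorname{tr}X_\sigma)^{1/2}|x|$. So (16) also gives

$$|a^\top X_\sigma x|\le\vartheta\,[a]_\sigma|x|\qquad(a\in H_0,\ x\in\mathcal F).\tag{17}$$

**Step 3: the remaining entries.** Let $j<i$ be vertices in distinct layers that are not far. The reflection $i\mapsto8k-i$ preserves $q$ and the layer structure, so we may assume $i\ge4k$. Then $3k<j<8k$. Take $\alpha,\alpha',z,x$ from Lemma D.4.

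Evaluate the identity in (14) on the pair $(\alpha,\alpha)$:

$$[\alpha']_+^2+2\alpha'^\top X_+z+z^\top X_+z+[\alpha]_-^2=2\alpha^\top q\alpha/R_k\le3\varepsilon.$$

By (14) and (17), it follows that $[\alpha']_+^2+[\alpha]_-^2\le2+3\vartheta[\alpha']_+$. Thus $[\alpha']_+\le2$ and $[\alpha]_-\le2$, even though $\alpha$ may be very long.

Now evaluate the same identity on $(\alpha,x)$:

$$z^\top X_+qx=2\alpha^\top qx/R_k-\alpha'^\top X_+qx-\alpha^\top X_-x.$$

Both $x$ and $qx$ lie in $\mathcal F$. So (17) bounds the right side in absolute value by $3\varepsilon+2\vartheta|qx|+2\vartheta|x|\le5\vartheta$. Since $|z-e_j|\le\varepsilon$ and $|qx-e_i|\le4\varepsilon$, we obtain $|(X_+)_{ji}|\le6\vartheta$.

All entries of $X_+$ now have size at most $6\vartheta$, so $\|X_+\|\le6m\vartheta<1/2$. This contradicts $\|Z\|=1$ and (14). ∎

## E PROOFS OF THE COMPLEXITY RESULTS

### E.1 Proof of Theorem 3

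Let $D_u$ act on $H_l$ as multiplication by $u_1\cdots u_l$. Then $V(u)=D_u(\varepsilon A)D_u$, and so $\exp V(u)=D_uqD_u$. Draw an atom and $\xi$ as in Proposition D.1, for any admissible $\rho$ and independently of $u$. Put $Y=D_uy_\xi D_u$. Conjugation by $D_u$ is an isometry fixing $I$, which proves (a) and $\mathsf d(I,Y)=R_k$.

Explicitly,

$$Y=y_\lambda,\qquad\lambda=\xi\prod_{l<j\le l'}u_j.\tag{18}$$

The product has at least $k$ factors. Given the atom, $\xi$ and fewer than $k$ coordinates of $u$, the sign $\lambda$ is therefore uniform. This proves (b). In particular $\mathbb E[u_j\mid Y]=0$, and conditional Jensen's inequality gives (6). ∎

### E.2 Proof of Theorem 5

We repeat each matrix along the diagonal to obtain a signal of constant size. Let $r=\lfloor1/(2(m-1)\varepsilon^2)\rfloor$, so that $|V(u)\otimes I_r|^2\in[1/2,1]$. Let $T$ be uniform, and read its first $8k\ell$ binary digits as $X_1,\dots,X_{8k}\in\mathbb F_2^\ell$. The dictionary is

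$$\phi_0=\frac{A_0\otimes I_r}{|A_0\otimes I_r|},\qquad\phi_{j,v}=(-1)^{v\cdot X_j}\,\frac{E_j\otimes I_r}{\sqrt{2r}}\qquad(1\le j\le8k,\ v\in\mathcal S).$$

It satisfies Assumption 1 with $M=1$. Extend $s_1,\dots,s_k$ periodically and put $u_j=(-1)^{s_j\cdot X_j}$. Then $V(u)\otimes I_r=\Phi_T\beta^s$, where $\beta^s$ is supported on $\phi_0$ and the elements $\phi_{j,s_j}$. Each of the latter has coefficient $c_1=\varepsilon\sqrt{2r}$, with $c_1^2\ge1/(52k)$.

Changing one component of $s$ affects eight edges and contributes $16c_1^2\ge1/(4k)$ to the squared distance. This proves (b). If the squared error is below $c_1^2/2$, the largest estimated coefficient at edge $j$ is the one indexed by $s_j$. This proves (c).

Store the law of Proposition D.1 as the table. Given an example $(x,\lambda)$, the map proceeds as follows.

1. Draw an atom, with layer indices $l,l'$.
2. Draw the blocks $X_j$ with $j\notin\{l+1,\dots,l+k\}$ independently and uniformly.
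3. Determine the other $k$ blocks from the equations $\sum_{l<j\le l',\ j\equiv i\ (\mathrm{mod}\ k)}X_j=x_i$ for $1\le i\le k$.
4. Draw $T$ uniformly from the dyadic interval with digits $X$, and output $(T,\,y_\lambda\otimes I_r)$.

For a fixed atom, the map from $x$ and the free blocks to $X$ is a bijection. Thus $T$ is uniform and independent of the atom and $\xi$. Step 3 gives $\lambda=\xi\prod_{l<j\le l'}u_j$. By (18), the response is $(D_uy_\xi D_u)\otimes I_r$.

Tensoring with $I_r$ preserves the mean equation, so the conditional Fréchet mean is $\exp(\Phi_T\beta^s)$. The response radius is $R_k\sqrt r\le\varepsilon^{-38k}=m^{3040k}$, and the matrix size is $mr\le m^{160}$. This proves (a). ∎

### E.3 Proof of Theorem 4

**Lower bound.** Choose the largest $k$ with $(26k)^{3040k}\le R$, so that $k\asymp\log R/\log\log R$. Let $\ell=\lfloor(K-1)/(8k)\rfloor$. For large $R_0$ we have $k\ge2$ and $\ell\ge\sqrt K\ge12$. Apply Theorem 5 with $\rho=1$ and with $\mathcal S$ the unit vectors of $\mathbb F_2^\ell$.

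Average a query $f$ over the randomness of the reduction. The result has the form $g_0(x)+\lambda g_1(x)$, where $|g_1|\le1$ and neither function depends on $s$. Under the secret $s$,

$$\mathbb Ef=\mathbb Eg_0+\hat g_1(s),$$

where $\hat g_1$ is the Fourier transform on $\mathbb F_2^{k\ell}$. By Parseval's identity, $\mathbb Eg_0$ is a valid answer at tolerance $1/N$ for all but $N^2$ secrets. Let the oracle give this answer whenever it is valid.

Fix the algorithm's random choices. For all but $N^3$ secrets, it receives the same answers and returns the same output. By Theorem 5(b), two secrets for which this output is accurate differ in at most $4k/25<k/2$ components. So the output is accurate for at most $2^k\ell^{k/2}$ secrets. Averaging over the secret and the random choices gives

$$\tfrac23\le N^3\ell^{-k}+(4/\ell)^{k/2}\le N^3\ell^{-k}+\tfrac13.$$

Hence $N^3\ge K^{k/2}/3$.

**Upper bound.** Run the iteration of Appendix C.1 with an estimate of $\mathbb EF$ in place of $F$. Each of the at most $K'=(p+1)K^p$ coordinates of $F/F_0$ is a query, set to zero where $\mathsf d(I,y)>R$. The estimated field has error at most $\nu=F_0\sqrt{K'}/N$. If $\nu\le F_0$, the computation behind (8) gives

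$$|\tilde\beta-\beta^\star|^2\le\frac{5r_1F_0}{c_0\sqrt n}+\frac{4r_1\nu}{c_0}.$$

This is at most $1/100$ for suitable $n$ and $N\ge nK'$, both of size $R^{O(1)}K^{O(p)}$. For large $R_0$ we have $p\le K$, and therefore $R\le p!\le K^p$. So $N(K,R)\le K^{O(p)}$. ∎

### E.4 Proof of Corollary 6

In both parts take $\zeta=1/(200k)$. The condition on $\rho$ in Theorem 5 holds for all large $k$.

(a) Let $k=\lceil\sqrt{d/\log d}\,\rceil$, $\ell=\lceil d/k\rceil$ and $\mathcal S=\mathbb F_2^\ell$. Pad each example with random bits to dimension $k\ell$. Both $K=8k2^\ell+1$ and $R=k^{O(k)}$ are $2^{O(\sqrt{d\log d})}$, and the matrix size is polynomial in $k$. Apply the algorithm and round as in Theorem 5(c).

(b) Assign each of the $\ell$ variables to one of $k$ blocks at random, and pad every block to length $\ell$ with fresh random bits. With probability $k!/k^k\ge e^{-k}$, the relevant variables land in distinct blocks. Theorem 5 then applies with $K=8k\ell+1$ and $g(R)=o(k)$. Repeat $O(e^k)$ times, and select the candidate parity that agrees best with fresh examples. The total time is $O_k(\ell^{g(R)+O(1)})$. ∎
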